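\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Optimal minimum Redundancy Maximum Relevance\\ feature selection via the Lov\'asz theta function}
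\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Redundancy Maximum Relevance (mRMR) methods select features from a table of pairwise dependence values, in the hope that they are jointly informative about the target. We determine how much joint dependence such a table guarantees, with no model for the target or the features: the answer is a weighted Lov\'asz theta function. This leads to a rule that solves one semidefinite program and samples $m$ features from its solution. In expectation, the rule retains a fraction $m/(m+s-1)$ of the dependence guaranteed by the table of any $s$ features. On every table, no procedure selecting $m$ features can guarantee more than $2/(1-\eta)$ times as much, where $\eta$ is the fraction of the target explained by all the features. Neither the fraction nor the constant $2$ can be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with knowledge of the joint distribution. In several classes of non-linear models, the same program recovers the active set exactly. In contrast, there is a Gaussian linear model with independent active features in which the population HSIC-LASSO and sparse mRMR discard all of them, whatever the tuning parameter.
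\end{abstract}

\section{Introduction}

When the number $p$ of features is large, one would like to keep a few of them whose joint dependence with the target $Y$ is maximal. Since joint dependence is hard to estimate and to optimize, sure independence screening \citep{fan2008} only measures the relevance of each feature to $Y$. The mRMR method of \citet{peng2005} also measures the redundancy of each pair of features, and trades one against the other. Many procedures use the same table of pairwise values, including correlation-based selection \citep{hall1999}, quadratic programming selection \citep{rodriguez2010}, the HSIC-LASSO \citep{yamada2014} and the sparse mRMR (SmRMR) of \citet{naylor2025}.

The theory of these procedures concerns their own criteria. \citet{naghibi2015} approximate the mRMR criterion by semidefinite programming, and \citet{he2025} study its exact optimization. \citet{naylor2025} prove that SmRMR finds the zero entries of the minimizer of its population criterion. These results do not say whether the selected features are informative about $Y$, or whether the discarded ones are inactive. Known guarantees of that kind use more than the table: signed covariances in \citet{das2011} and \citet{altschuler2016}, and all bivariate distributions in \citet{razaviyayn2015}. The table is much poorer. It does not even record whether two dependent features repeat each other or cancel each other.

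In this paper, we ask what can be guaranteed from the table, and which rule attains it. Our contributions are as follows.
\begin{itemize}
\item[(1)] The joint dependence guaranteed by a table is exactly a weighted Lov\'asz theta function. Sampling from the solution of a penalized version of this program gives a polynomial-time rule whose guarantee is within a factor $2/(1-\eta)$ of the best possible one, table by table (Theorems \ref{guarantee} and \ref{optimality}). In particular, when the table contains a good non-redundant set, the rule does at least half as well as that set, although finding the set is NP-hard.
\item[(2)] The constant $2$ is the exact limit of polynomial-time procedures, including those that are given the whole distribution (Theorem \ref{hardness}).
\item[(3)] When the active features do not cancel each other, in the sense of Assumption \ref{nosupp}, the solution of the program is supported on the active set. Its estimation requires a sample size logarithmic in $p$ (Theorem \ref{recovery}).
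\item[(4)] SmRMR and the HSIC-LASSO have neither property (Theorem \ref{failure}). Moreover, no deterministic rule is within a constant factor of the best guarantee (Proposition \ref{deterministic}).
\end{itemize}
To our knowledge, these are the first optimality results for joint dependence in the mRMR family.

The main tools come from other fields. The theta function is due to \citet{lovasz1979}; see \citet{gls1988} for its weighted form. Maximizing a variance over covariance matrices with entrywise bounds appears in portfolio theory \citep{lobo2000}. The sampling step is Maurey's method \citep{pisier1981}. The hardness proof uses the multi-prover tests and list decoding of \citet{feige1998}. Earlier hardness results for regression, such as \citet{foster2015} and \citet{civril2017}, address the residual error, and \citet{altschuler2016} note a $1-1/e$ barrier for the explained variance in column subset selection.

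Section \ref{framework} introduces the tables and the rule. Section \ref{properties} contains the optimality results and Section \ref{identification} treats estimation and the active set. Section \ref{examples} compares the rule with existing ones and shows the limits of our results. The Appendix contains the auxiliary results and the proofs.

\medskip
\noindent\textbf{\emph{Notations.}} We write $[p]=\{1,\ldots,p\}$, $|T|$ for the size of a set $T$, and $v_T$, $M_{TT}$ for the corresponding sub-vector and sub-matrix. The vector of ones is $\one$. The order $\leq$ is entrywise, and $\preceq$ is the semidefinite order. For random elements $f,g$ of a Hilbert space $\mathcal G$, we set $\langle f,g\rangle=\Eb[\langle f,g\rangle_{\mathcal G}]$ and $\|f\|^2=\langle f,f\rangle$.

\section{Framework}\label{framework}

\subsection{Feature screening and joint dependence}

Let $P$ be the law of $(X_1,\ldots,X_p,Y)$. The active set $\Sc$ consists of the features on which the conditional law of $Y$ depends. Throughout, kernel feature maps take values in separable Hilbert spaces and have finite, non-zero variance. Fix a kernel for $Y$, and let $\psi\in\mathcal G$ be its feature map at $Y$, centered and scaled so that $\|\psi\|=1$. The joint dependence of a set $T\subseteq[p]$ is
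\[
\eta_P(T)=\big\|\Eb[\psi\mid X_T]\big\|^2\in[0,1].
\]
This is the kernel measure of association of \citet{deb2020}. For the linear kernel, and for any binary target, it equals $\Var(\Eb[Y\mid X_T])/\Var(Y)$. For a characteristic kernel, $\eta_P(T)=\eta_P([p])$ if and only if $Y$ is independent of $X$ given $X_T$. The goal is to make $\eta_P(T)$ large with $|T|$ small.

\subsection{Association measures}

A \emph{table} is a pair $(r,A)$. The vector $r\in\Rb^p_+$ lists the relevances. The symmetric matrix $A\in[0,1]^{p\times p}$ has unit diagonal and lists the redundancies. We attach a table $(r^P,A^P)$ to a law $P$ in one of two ways. In each case we also define a function $u_j$ of $X_j$, with the convention that $u_j=0$ if $r^P_j=0$. These functions serve only in the analysis.

\paragraph{(H) Normalized HSIC.} Let $\varphi_j$ be the centered feature map of a kernel for $X_j$. Let $C_{jl}=\Eb[\varphi_j\otimes\varphi_l]$ and $C_{Yj}=\Eb[\psi\otimes\varphi_j]$, and scale $\varphi_j$ so that $\|C_{jj}\|_{\HS}=1$. Set
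\[
r^P_j=\|C_{Yj}\|_{\HS},\qquad A^P_{jl}=\|C_{jl}\|_{\HS},\qquad u_j=C_{Yj}\varphi_j/r^P_j .
\]
Then $(A^P_{jl})^2$ is the normalized version of HSIC \citep{gretton2005} used by SmRMR and the HSIC-LASSO. So is $(r^P_j)^2$, up to a factor that does not depend on $j$.

\paragraph{(R) Maximal correlation.} Following \citet{renyi1959}, set
\[
r^P_j=\eta_P(\{j\})^{1/2},\qquad A^P_{jl}=\sup_{f,g}\,\mathrm{Corr}\big(f(X_j),g(X_l)\big),\qquad u_j=\Eb[\psi\mid X_j]/r^P_j .
\]

\noindent Unless a measure is named, the results hold for both. We denote by $G$ the matrix with unit diagonal and entries $G_{jl}=\langle u_j,u_l\rangle$ for $j\neq l$.

The mRMR principle is that more relevance and less redundancy are desirable. We therefore read a table as a list of one-sided bounds.

\begin{definition}
A law $P$ is compatible with the table $(r,A)$ if $r^P\geq r$ and $A^P\leq A$.
\end{definition}

\subsection{Penalized mRMR}

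For an association measure $\D$ and a penalty $\pp(\lambda,\cdot)$, the population SmRMR problem is
\begin{equation}\label{smrmr}
\min_{\theta\in\Rb^p_+}\ -\sum_j\theta_j\D(X_j,Y)+\frac12\sum_{j,l}\theta_j\theta_l\D(X_j,X_l)+\sum_j\pp(\lambda,\theta_j).
\end{equation}
\citet{naylor2025} take the normalized HSIC or the squared projection correlation, with the LASSO, SCAD or MCP penalty. The first measure with the first penalty gives the HSIC-LASSO.

\subsection{Theta mRMR}

Our criterion differs from (\ref{smrmr}) in two main ways. It uses the square roots $(r,A)$ of the dependence values. It also measures the redundancy of a weight vector $w$ by the largest variance that the table allows:
\[
h(w)=\max_{\Sigma\in\Kc}w^\top\Sigma w,\qquad \Kc=\big\{\Sigma\succeq0:\ \Sigma_{jj}=1,\ |\Sigma_{jl}|\leq A_{jl}\big\}.
\]
Since $I\in\Kc$,
\begin{equation}\label{sandwich}
\|w\|_2^2\leq h(w)\leq w^\top Aw\leq\|w\|_1^2\qquad\text{for } w\in\Rb^p_+ .
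\end{equation}
For a budget $m\in\{1,2,\ldots,\infty\}$, define
\begin{equation}\label{criterion}
F_m(w)=2r^\top w-\Big(1-\frac1m\Big)h(w)-\frac1m\|w\|_1^2,\qquad \Theta_m=\max_{w\in\Rb^p_+}F_m(w).
\end{equation}
The function $F_m$ is concave, and the maximum is attained by (\ref{sandwich}). For finite $m$, the \emph{theta mRMR} rule has two steps:
\begin{itemize}
\item[(1)] Compute a maximizer $\widehat w$ of (\ref{criterion}).
\item[(2)] Draw $k_1,\ldots,k_m$ independently from the distribution $\widehat w/\|\widehat w\|_1$, and return $\widehat T_m=\{k_1,\ldots,k_m\}$. If $\widehat w=0$, return the empty set.
\end{itemize}
Multiplying $r$ by a positive constant does not change the rule. By Lemma \ref{sdp},
\begin{equation}\label{lift}
h(w)=\min\Big\{\sum_{j,l}A_{jl}|M_{jl}|:\ \begin{pmatrix}M&w\\ w^\top&1\end{pmatrix}\succeq0\Big\},
\end{equation}
so step (1) is a semidefinite program. It is strictly feasible, and by (\ref{sandwich}) it has a solution with $\|w\|_2\leq2\|r\|_2$ and $\tr M\leq\|w\|_1^2$. It can thus be solved to any additive accuracy in polynomial time \citep{gls1988}.

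Finally, for $S\subseteq[p]$, let $\vartheta(S)$ be the value of $\Theta_\infty$ for the sub-table $(r_S,A_{SS})$. Equivalently, $\vartheta(S)$ is the maximum of $F_\infty$ over non-negative vectors supported on $S$. When $A-I$ is the adjacency matrix of a graph, $\Theta_\infty$ is the Lov\'asz number of that graph with weights $r_j^2$, which explains the name.

\section{Optimality properties}\label{properties}

Our first result requires no model, no sparsity and no eigenvalue condition.

\begin{theorem}\label{guarantee}
Let $P$ be compatible with $(r,A)$. Then $\eta_P(S)\geq\vartheta(S)$ for every set $S$. Moreover, for all integers $m,s\geq1$,
\[
\Eb\big[\eta_P(\widehat T_m)\big]\ \geq\ \Theta_m\ \geq\ \frac{m}{m+s-1}\,\max_{|S|\leq s}\vartheta(S),
\]
where the expectation is over the draws in step (2).
\end{theorem}

By (\ref{sandwich}), $\vartheta(S)\geq\|r_S\|_2^2/\lambda_{\max}(A_{SS})$. If the features in $S$ have zero redundancy, then $\vartheta(S)=\|r_S\|_2^2$. Maximizing this quantity over such sets is a maximum independent set problem, yet $s$ draws retain more than half of the optimum, and $s/\delta$ draws retain a fraction $1-\delta$. For example, under (R), in an additive model with $s$ independent active features, $s/\delta$ draws explain on average a fraction $1-\delta$ of the variance of the regression function. The inactive features may be arbitrary.

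We next compare the rule with all procedures. Let
\[
V_s=\inf_{P\text{ compatible}}\ \max_{|T|\leq s}\ \eta_P(T).
\]
No procedure selecting $s$ features can guarantee more than $V_s$ over the compatible laws, even if it knows $P$ and has unlimited computing time. Under (H), the infimum is over laws of real variables. Under (R), we also allow vector-valued features.

\begin{theorem}\label{optimality}
Suppose that each kernel is linear, or Gaussian with a fixed bandwidth. Let $(r,A)$ be any table with $\Theta_\infty<1$.
\begin{itemize}
\item[(i)] The infimum of $\eta_P([p])$ over the compatible laws equals $\Theta_\infty$.
\item[(ii)] For all integers $m,s\geq1$,
\begin{equation}\label{upper}
V_s\leq\frac{m+s-1}{m}\cdot\frac{\Theta_m}{1-\Theta_\infty}.
\end{equation}
In particular, $\Theta_m\leq V_m\leq2\Theta_m/(1-\Theta_\infty)$.
\item[(iii)] Under (R) with the linear kernel for $Y$, the bound (\ref{upper}) still holds if the infimum defining $V_s$ is restricted to laws whose table is exactly $(r,A)$.
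\end{itemize}
\end{theorem}

Part (i), applied to sub-tables, identifies the best criterion of mRMR type. If a score increases with the relevances in $S$, decreases with the redundancies in $S$ and never exceeds $\eta_P(S)$, then it is at most $\vartheta(S)$. In part (ii), $\Theta_\infty\leq\eta_P([p])$ for the true law $P$. Hence the rule is within a factor $4$ of the best guarantee whenever the features explain at most half of the target, and the factor tends to $2$ for weak signals.

The remaining factor $2$ cannot be removed in polynomial time.

\begin{theorem}\label{hardness}
Use linear kernels, and fix rational numbers $\tau>0$, $\eps>0$ and $0<\nu<1$. Given an integer $s$ and the rational covariance matrix of a centered Gaussian law $P$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[\emph{Yes:}] some set $S$ of $s$ independent features satisfies $\eta_P(S)=\eta_P([p])=\nu$;
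\item[\emph{No:}] every set $T$ with $|T|\leq\tau s$ satisfies $\eta_P(T)\leq\big(\frac{\tau}{1+\tau}+\eps\big)\nu$.
\end{itemize}
Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time procedure selecting at most $\tau s$ features achieves $\Eb[\eta_P(T)]\geq(\frac{\tau}{1+\tau}+2\eps)\nu$ on all Yes instances.
\end{theorem}

The table of a Yes instance has $\vartheta(S)=V_s=\Theta_\infty=\nu$. Thus the fraction in Theorem \ref{guarantee} is asymptotically optimal for every fixed ratio $m/s=\tau$. Taking $\tau=1$ and $\nu$ small shows the same for the constant $2$ in Theorem \ref{optimality}. Since Theorem \ref{hardness} covers procedures that see the entire law, using only the table costs nothing in this worst-case comparison.

\section{Identification of the active set}\label{identification}

Suppose now that we have an estimated table $(\widetilde r,\widetilde A)$ such that
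\begin{equation}\label{event}
\max_j|\widetilde r_j-r^P_j|\leq\eps,\qquad\max_{j,l}|\widetilde A_{jl}-A^P_{jl}|\leq\eps .
\end{equation}
Under (H) and the conditions of Lemma \ref{deviation}, the V-statistics computed from $n$ observations satisfy (\ref{event}) with probability at least $1-\alpha$, with $\eps=C\sqrt{\log(2p/\alpha)/n}$. We apply the rule to the conservative table
\begin{equation}\label{conservative}
r_j=(\widetilde r_j-\eps)_+,\qquad A_{jl}=\min(\widetilde A_{jl}+\eps,1).
\end{equation}
On the event (\ref{event}), $P$ is compatible with this table. The computed value $\Theta_m$ is therefore a lower confidence bound for the expected joint dependence of the selected features. Also, if $S$ is a set of $s$ pairwise independent features, maximizing $F_m$ over the multiples of $r_S$ and using (\ref{sandwich}) gives
\[
\Theta_m\geq\frac{\big(\|r^P_S\|_2-2\eps\sqrt s\big)_+^2}{1+(s-1)(2\eps+1/m)}.
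\]

To recover $\Sc$ itself, we need two conditions. From here on in this section, $s=|\Sc|$.

\begin{assumption}\label{nosupp}
There is $\beta\in\Rb^p_+$ with support $\Sc$ such that $G\beta=r^P$. Moreover, $G_{\Sc\Sc}=A^P_{\Sc\Sc}$.
\end{assumption}

\begin{assumption}\label{eigen}
$\lambda_{\min}(G)\geq\mu>0$.
\end{assumption}

The first part of Assumption \ref{nosupp} states that the additive regression of $\psi$ on the $u_j$ uses exactly the active features. The second part states that any dependence between two active features is a repetition of information and not a cancellation. No irrepresentable condition is imposed on the inactive features. The following proposition gives three classes of examples, in which $\xi$ denotes noise independent of $X$.

\begin{proposition}\label{models}
Assumptions \ref{nosupp} and \ref{eigen} hold in each of the following cases.
\begin{itemize}
\item[(a)] The measure is (R), with the linear kernel for $Y$. The model is $Y=\sum_{j\in\Sc}f_j(X_j)+\xi$ with $\Var f_j(X_j)>0$. The active features are pairwise independent, and $\Var(\sum_{j\leq p}g_j(X_j))\geq\mu\sum_{j\leq p}\Var g_j(X_j)$ for all square-integrable $g_j$.
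\item[(b)] The measure is (H), with linear kernels for the features and any kernel for $Y$. The vector $X$ is Gaussian with correlation matrix $\Sigma\succeq\mu I$. The active features are independent and have positive relevance. The law of $Y$ given $X_\Sc$ is otherwise arbitrary.
\item[(c)] The measure is (H), with linear kernels. The vector $X$ is Gaussian with correlation matrix $\Sigma\succeq\mu I$ and $\Sigma_{\Sc\Sc}\geq0$. The model is $Y=f(X_\Sc)+\xi$, with $f$ strictly increasing in each argument.
\end{itemize}
\end{proposition}

\begin{theorem}\label{recovery}
Suppose Assumptions \ref{nosupp} and \ref{eigen} hold, and that (\ref{event}) holds with $4s\eps\leq\mu$. For $2\leq m\leq\infty$, every maximizer $\widehat w$ of (\ref{criterion}) on the table (\ref{conservative}) satisfies
\[
\|\widehat w-\beta\|_2\leq\frac{8s}{\mu}\Big(4\eps+\frac1m\Big).
\]
In particular, let $m=\infty$. On the exact table, $\beta$ is the unique maximizer. If $\min_{j\in\Sc}\beta_j>64s\eps/\mu$, then $\{j:\widehat w_j>32s\eps/\mu\}=\Sc$.
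\end{theorem}

In the setting of Lemma \ref{deviation}, the error for $m=\infty$ is of order $s\sqrt{\log(p)/n}$, so $p$ may be much larger than $n$. The consistency and sparsistency theorems of \citet{naylor2025} require $p^2s\log(p)=o(n)$. Their target is the unpenalized minimizer of (\ref{smrmr}), whose support can be disjoint from $\Sc$, as we now show.

\section{Examples}\label{examples}

\subsection{SmRMR can discard every active feature}

Call $\D$ \emph{regular} if $\D(U,U)=1$ and, on standard Gaussian pairs with correlation $\rho$, it equals a function $\phi(\rho)\in[0,1]$ such that
\begin{equation}\label{regular}
\gamma\rho^2\leq\phi(\rho)\leq\rho^2/\gamma\qquad\text{for }|\rho|\leq3/4,
\end{equation}
for some $0<\gamma\leq1$. Both measures of \citet{naylor2025} are regular, by Lemma \ref{regularlemma}. Let $X_1,\ldots,X_s,\zeta,\xi_0,\ldots,\xi_s$ be independent standard Gaussian variables, let $K=6/\gamma^2$, and define
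\begin{equation}\label{design}
Z=\frac1{\sqrt s}\sum_{j\leq s}X_j,\qquad Y=\frac{Z+\xi_0}{\sqrt2},\qquad X_{s+j}=\frac{X_j}2+\frac{KZ}{\sqrt s}+\frac{\zeta}{s^{1/4}}+c\,\xi_j\quad(j\leq s).
\end{equation}
The constant $c$ makes the variances equal to one, and $c^2\to3/4$ as $s\to\infty$. The active set is $[s]$, and it explains half of the variance of $Y$.

\begin{theorem}\label{failure}
Let $\D$ be regular and let $s$ be large enough, depending only on $\gamma$. Let the penalty be the LASSO, the SCAD, or the MCP with parameter $b_{\mathrm{mcp}}\geq1$. In model (\ref{design}), for every $\lambda\geq0$, every local minimizer of (\ref{smrmr}) satisfies $\theta_1=\cdots=\theta_s=0$. Its support $T$ has $\eta_P(T)\leq K^2/\sqrt s$, for any kernel on $Y$.
\end{theorem}

On the same normalized HSIC table, Theorem \ref{guarantee} shows that $\Eb[\eta_P(\widehat T_s)]$ stays bounded away from zero as $s$ grows. The model also falls under case (b) of Proposition \ref{models}, so with linear kernels theta mRMR recovers its active set.

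\subsection{Randomization is necessary}

\begin{proposition}\label{deterministic}
Use linear kernels. For every $m\geq1$, there is a table with $0<\Theta_m$ and $\Theta_\infty\leq1/2$ with the following property. For each set $T$ with $|T|\leq m$, some compatible law has $\eta_P(T)\leq4\Theta_m/m$.
\end{proposition}

On this table, the guarantee of every deterministic rule is smaller than that of theta mRMR by a factor of at least $m/4$.

\subsection{Limits of the results}

Theorem \ref{recovery} needs a condition that excludes cancellation. Let $X$ be Gaussian with unit variances and all correlations equal to $1/2$, and let $Y=3X_1-2X_k+\xi$ for some $k\geq2$, with $\xi$ standard Gaussian. Then $|\Cov(X_j,Y)|=1/2$ for all $j\geq2$. For any measure that is invariant under sign changes, the table does not depend on $k$. No rule can then identify $\Sc=\{1,k\}$.

The factor $1/(1-\Theta_\infty)$ in Theorem \ref{optimality} cannot simply be dropped. Let $p=N+1$ with $N\geq2$, and let $a\in\Rb^N_+$ be the unit vector with $a_2=\cdots=a_N=1/N$. Take the linear-kernel table of independent standard Gaussian features $X_1,\ldots,X_N$, with $X_p=\sum_ja_jX_j$ and $Y=N^{-1/2}\sum_jX_j$. Then $\Theta_2\leq2\max_jr_j^2\leq8/N$. On the other hand, under any compatible law, Lemma \ref{witness} forces $u_1,\ldots,u_N$ to be orthonormal with $\psi=N^{-1/2}\sum_ju_j$. It then forces $\langle u_p,u_j\rangle=a_j$ and $u_p=\sum_ja_ju_j$. Hence $\psi$ is spanned by $u_1$ and $u_p$, and $V_2=1$.

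\section{Conclusion}

The joint dependence that a relevance--redundancy table guarantees is a Lov\'asz theta function. Sampling from the corresponding semidefinite program attains the best guarantee up to a factor that tends to $2$ for weak signals, and this constant is optimal in polynomial time. In the absence of cancellation, the same program identifies the active set.

Like any pairwise method, the rule cannot detect a feature that is marginally independent of the target. Its guarantee holds in expectation over the draws, and under (H) its optimality refers to the one-sided reading of the table. Our results are theoretical: the program is more costly than (\ref{smrmr}), and solving it at scale remains to be addressed.

\begin{thebibliography}{99}\small
\bibitem[Altschuler et al.(2016)]{altschuler2016} J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. \emph{ICML}, 2016.
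\bibitem[Arora et al.(1998)]{arora1998} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem[\c{C}ivril(2017)]{civril2017} A. \c{C}ivril. Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885, 2017.
\bibitem[Das and Kempe(2011)]{das2011} A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem[Deb et al.(2020)]{deb2020} N. Deb, P. Ghosal and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768, 2020.
\bibitem[Fan and Lv(2008)]{fan2008} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem[Feige(1998)]{feige1998} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
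\bibitem[Foster et al.(2015)]{foster2015} D. Foster, H. Karloff and J. Thaler. Variable selection is hard. \emph{COLT}, 2015.
\bibitem[Gretton et al.(2005)]{gretton2005} A. Gretton, O. Bousquet, A. Smola and B. Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{ALT}, 2005.
\bibitem[Gr\"otschel et al.(1988)]{gls1988} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hall(1999)]{hall1999} M. Hall. \emph{Correlation-based Feature Selection for Machine Learning}. PhD thesis, University of Waikato, 1999.
\bibitem[He et al.(2025)]{he2025} T. He, J. Luo and J. Zhao. Optimal data reduction under information-theoretic criteria. arXiv:2508.16123, 2025.
\bibitem[Kolmogorov and Rozanov(1960)]{kolmogorov1960} A. Kolmogorov and Yu. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.}, 5, 1960.
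\bibitem[Lobo and Boyd(2000)]{lobo2000} M. Lobo and S. Boyd. The worst-case risk of a portfolio. Technical report, Stanford University, 2000.
\bibitem[Lov\'asz(1979)]{lovasz1979} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory}, 25, 1979.
\bibitem[Lubotzky et al.(1988)]{lps1988} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.
\bibitem[Naghibi et al.(2015)]{naghibi2015} T. Naghibi, S. Hoffmann and B. Pfister. A semidefinite programming based search strategy for feature selection with mutual information measure. \emph{IEEE TPAMI}, 37, 2015.
\bibitem[Naylor et al.(2025)]{naylor2025} P. Naylor, B. Poignard, H. Climente-Gonz\'alez and M. Yamada. Sparse minimum Redundancy Maximum Relevance for feature selection. arXiv:2508.18901, 2025.
\bibitem[Peng et al.(2005)]{peng2005} H. Peng, F. Long and C. Ding. Feature selection based on mutual information: criteria of max-dependency, max-relevance, and min-redundancy. \emph{IEEE TPAMI}, 27, 2005.
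\bibitem[Pinelis and Sakhanenko(1986)]{pinelis1986} I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30, 1986.
\bibitem[Pisier(1981)]{pisier1981} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Raz(1998)]{raz1998} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem[Razaviyayn et al.(2015)]{razaviyayn2015} M. Razaviyayn, F. Farnia and D. Tse. Discrete R\'enyi classifiers. \emph{NIPS}, 2015.
\bibitem[R\'enyi(1959)]{renyi1959} A. R\'enyi. On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.}, 10, 1959.
\bibitem[Rodriguez-Lujan et al.(2010)]{rodriguez2010} I. Rodriguez-Lujan, R. Huerta, C. Elkan and C. Santa Cruz. Quadratic programming feature selection. \emph{JMLR}, 11, 2010.
\bibitem[Yamada et al.(2014)]{yamada2014} M. Yamada, W. Jitkrittum, L. Sigal, E. Xing and M. Sugiyama. High-dimensional feature selection by feature-wise kernelized Lasso. \emph{Neural Computation}, 26, 2014.
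\end{thebibliography}

\appendix
\section{Preliminary results}

\begin{lemma}\label{witness}
Under (H) and (R), $\langle u_j,\psi\rangle=r^P_j$, $\|u_j\|\leq1$ and $|\langle u_j,u_l\rangle|\leq A^P_{jl}$. Hence, if $P$ is compatible with $(r,A)$, then $G\in\Kc$ and
\[
\Big\|\sum_jw_ju_j\Big\|^2\leq w^\top Gw\leq h(w)\qquad\text{for all } w\in\Rb^p.
\]
\end{lemma}

\begin{proof}
Indices with zero relevance are trivial. Under (H), $B_j=C_{Yj}/r^P_j$ has Hilbert--Schmidt norm one. We have $\langle u_j,\psi\rangle=\langle B_j,C_{Yj}\rangle_{\HS}=r^P_j$ and, for all $j,l$ including $j=l$,
\[
|\langle u_j,u_l\rangle|=|\tr(B_jC_{jl}B_l^*)|\leq\|C_{jl}\|_{\mathrm{op}}\leq A^P_{jl}.
\]
Under (R), the first two claims follow from the definition of $u_j$. For the third, expand $u_j$ and $u_l$ in an orthonormal basis of $\mathcal G$. Their coordinates are centered functions of $X_j$ and $X_l$. Bound each term by the maximal correlation, and sum using the Cauchy--Schwarz inequality. Finally, $G$ is the Gram matrix of the $u_j$ plus a non-negative diagonal matrix.
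\end{proof}

\begin{lemma}\label{sdp}
Identity (\ref{lift}) holds.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of symmetric matrices with $|\Sigma_{jl}|\leq A_{jl}$ for all $j,l$. Raising the diagonal to one cannot decrease $w^\top\Sigma w$, so $h(w)=\max\{w^\top\Sigma w:\Sigma\in\mathcal B,\ \Sigma\succeq0\}$. The matrix $I\in\mathcal B$ satisfies the last constraint strictly. Lagrange duality gives
\[
h(w)=\min_{N\succeq0}\ \max_{\Sigma\in\mathcal B}\ \tr\big((ww^\top+N)\Sigma\big)=\min_{M\succeq ww^\top}\ \sum_{j,l}A_{jl}|M_{jl}|.
\]
A Schur complement completes the proof.
\end{proof}

The next lemma provides the least favorable correlation matrix.

\begin{lemma}\label{duality}
For each $m\in\{1,2,\ldots,\infty\}$, there are $\Sigma_m\in\Kc$ and $t\in[0,1]^p$ such that
\[
rr^\top\preceq\Theta_m\Big\{\Big(1-\frac1m\Big)\Sigma_m+\frac1m\,tt^\top\Big\}.
\]
\end{lemma}

\begin{proof}
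Let $Q(\Sigma)=(1-1/m)\Sigma+\one\one^\top/m$ and $f(w,\Sigma)=2r^\top w-w^\top Q(\Sigma)w$ on $\Rb^p_+\times\Kc$. Then $F_m(w)=\min_\Sigma f(w,\Sigma)$. The function $f$ is continuous, concave in $w$ and affine in $\Sigma$, and $\Kc$ is convex and compact. By Sion's minimax theorem, some $\Sigma^*\in\Kc$ satisfies $\sup_{w\geq0}f(w,\Sigma^*)=\Theta_m$. A maximizer $w^*$ of $F_m$ therefore maximizes $f(\cdot,\Sigma^*)$.

Write $Q=Q(\Sigma^*)$ and $v=Qw^*$. The first-order conditions give $v\geq r$ and $w^{*\top}Qw^*=r^\top w^*=\Theta_m$. By the Cauchy--Schwarz inequality for $Q$, we have $vv^\top\preceq\Theta_mQ$. Set $t_j=r_j/v_j$, with $t_j=0$ if $v_j=0$, and let $\Lambda=\mathrm{diag}(t)$. Multiplying by $\Lambda$ on both sides yields
\[
rr^\top\preceq\Theta_m\big\{(1-1/m)\Lambda\Sigma^*\Lambda+tt^\top/m\big\}.
\]
The matrix $\Sigma_m=\Lambda\Sigma^*\Lambda+I-\Lambda^2$ belongs to $\Kc$ and dominates $\Lambda\Sigma^*\Lambda$.
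\end{proof}

We will use the following classical fact \citep{kolmogorov1960}: the maximal correlation of two jointly Gaussian vectors is the largest correlation between linear functions of them.

\begin{lemma}\label{transfer}
Let the kernels be as in Theorem \ref{optimality}. Let $(Z_1,\ldots,Z_p,Z_0)$ be centered Gaussian with unit variances, $\Cov(Z)=\Gamma\succ0$ and $\Cov(Z,Z_0)=\rho$. Suppose that $\rho=\sqrt\kappa\,r$ with $\kappa>1$, and that $|\Gamma_{jl}|\leq(1-\omega)A_{jl}$ for $j\neq l$, with $\omega>0$. Let $P_\sigma$ be the law of $(\sigma Z,\sigma Z_0)$. Then $P_\sigma$ is compatible with $(r,A)$ for all small $\sigma>0$, and $\eta_{P_\sigma}(T)\to\rho_T^\top\Gamma_{TT}^{-1}\rho_T$ for every $T$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
The feature map $\Phi$ of a linear or Gaussian kernel is Lipschitz and differentiable, with $\Phi'(0)\neq0$. By dominated convergence, $(\Phi(\sigma Z_j)-\Phi(0))/\sigma\to Z_j\Phi'(0)$ in $L^2$. After centering and scaling, $\varphi_j\to Z_je_j$ and $\psi\to Z_0e_0$ in $L^2$, for fixed unit vectors $e_j$. Covariance operators and conditional expectations are continuous in $L^2$. This gives the limit of $\eta_{P_\sigma}(T)$, as well as $r^{P_\sigma}_j\to\sqrt\kappa\,r_j$ and $A^{P_\sigma}_{jl}\to|\Gamma_{jl}|$. Under (R), the last limit is an equality by the classical fact above.

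Thus the constraints with $r_j>0$ or $A_{jl}>0$ hold for small $\sigma$. Those with $r_j=0$ are void. If $A_{jl}=0$, then $Z_j$ and $Z_l$ are independent, so $A^{P_\sigma}_{jl}=0$.
\end{proof}

\begin{lemma}\label{deviation}
Under (H), suppose that the norms of the unscaled feature maps are sub-Gaussian with constant at most $L$. Suppose also that the scaling constants of $\psi$ and of the $\varphi_j$ are at least $c_0>0$. Then the table of the empirical law of $n$ independent observations satisfies (\ref{event}) with probability at least $1-\alpha$, where $\eps=C\sqrt{\log(2p/\alpha)/n}$ and $C$ depends only on $L$ and $c_0$.
\end{lemma}

The first condition covers bounded kernels, and linear kernels with sub-Gaussian variables. Entries involving a vanishing empirical scaling constant can be set arbitrarily in $[0,1]$.

\begin{proof}
Let $x=\sqrt{\log(2p/\alpha)/n}$. All entries of both tables lie in $[0,1]$, so by enlarging $C$ we may assume that $x$ is below any given constant. The feature maps and their pairwise tensor products are $O(p^2)$ Hilbert-valued variables with sub-exponential norms. By Bernstein's inequality in Hilbert spaces \citep{pinelis1986}, each empirical mean deviates by more than $y\leq1$ with probability at most $2\exp(-c_Lny^2)$. By a union bound, with probability at least $1-\alpha$, all the means and all the cross-covariance operators are estimated within $C'x$, the latter in Hilbert--Schmidt norm. The same holds for the variance of the feature map of $Y$. Each entry of the table is a ratio of such a norm and of scaling constants that are bounded away from zero. Its error is therefore at most $Cx$.
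\end{proof}

\begin{lemma}\label{regularlemma}
The normalized HSIC with a Gaussian kernel and the squared projection correlation are regular.
\end{lemma}

\begin{proof}
For the kernel $\exp(-(x-x')^2/(2\sigma^2))$, let $a=2/(2+\sigma^2)$ and $g(x)=(1-x^2)^{-1/2}$. Gaussian integration of the three terms of HSIC shows that it is proportional to $g(a\rho)-2g(a\rho/2)+1$. This is a series in $\rho^2$ with positive coefficients and no constant term. After normalization, the coefficients sum to one, which gives (\ref{regular}).

For continuous real variables, the angles in the projection covariance equal $0$ or $\pi$, and the squared projection correlation reduces to Hoeffding's coefficient $30\int(H_\rho-H_0)^2\,dH_\rho$. Here $H_\rho$ is the bivariate Gaussian distribution function. Plackett's identity states that $H_\rho-H_0=\int_0^\rho f_x\,dx$, where $f_x$ is the density of $H_x$. Uniformly in $|x|\leq3/4$, $f_x$ is bounded on $\Rb^2$ and bounded away from zero on $[-1,1]^2$. This gives (\ref{regular}).
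\end{proof}

A \emph{label cover} instance consists of a simple biregular bipartite graph $(U,V,E)$, finite label sets $\mathcal L_U,\mathcal L_V$ and maps $\pi_{uv}:\mathcal L_U\to\mathcal L_V$ for $(u,v)\in E$. Its value is the largest fraction of edges with $\pi_{uv}(a(u))=b(v)$, over all labelings $a:U\to\mathcal L_U$ and $b:V\to\mathcal L_V$.

\begin{lemma}[\citealp{arora1998,raz1998,feige1998}]\label{labelcover}
For every $\delta>0$ and every integer $q$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$. This holds with label sets and degrees of constant size, and with the degree of the vertices of $V$ at least $q$.
\end{lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{guarantee}}

If $g$ is a $\mathcal G$-valued function of $X_T$, expanding $\|\Eb[\psi\mid X_T]-g\|^2\geq0$ gives
\begin{equation}\label{variational}
\eta_P(T)\geq2\langle g,\psi\rangle-\|g\|^2 .
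\end{equation}
Take $g=\sum_jw_ju_j$, with $w\geq0$ supported on $S$. Lemma \ref{witness} gives $\eta_P(S)\geq F_\infty(w)$, and hence $\eta_P(S)\geq\vartheta(S)$.

Now let $w\geq0$ be non-zero and $b=\|w\|_1$. Draw $k_1,\ldots,k_m$ independently from $w/b$, and set $g=(b/m)\sum_iu_{k_i}$. Taking expectations over the draws, $\Eb\langle g,\psi\rangle=w^\top r^P\geq w^\top r$. Separating equal and distinct indices $i$, we also get
\[
\Eb\|g\|^2=\frac bm\sum_jw_j\|u_j\|^2+\Big(1-\frac1m\Big)\Big\|\sum_jw_ju_j\Big\|^2\leq\frac{b^2}m+\Big(1-\frac1m\Big)h(w).
\]
By (\ref{variational}), $\Eb[\eta_P(\{k_1,\ldots,k_m\})]\geq F_m(w)$. The choice $w=\widehat w$ proves the first inequality, which is trivial if $\widehat w=0$. The argument also shows that an approximate maximizer loses only its optimization error.

Finally, let $w\geq0$ be supported on a set $S$ with $|S|\leq s$. By (\ref{sandwich}), $\|w\|_1^2\leq s\|w\|_2^2\leq s\,h(w)$. With $c=(m+s-1)/m$, this gives $F_m(w)\geq2r^\top w-c\,h(w)$, and so $F_m(w/c)\geq F_\infty(w)/c$. Maximizing over $w$ yields $\Theta_m\geq\vartheta(S)/c$. \qed

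\subsection{Proof of Theorem \ref{optimality}}

(i) The lower bound is in Theorem \ref{guarantee}. For the upper bound, let $\kappa>1$ satisfy $\kappa^2\Theta_\infty<1$. Set $\rho=\sqrt\kappa\,r$ and $\Gamma=\kappa^{-1}\Sigma_\infty+(1-\kappa^{-1})I$. By Lemma \ref{duality}, $\rho\rho^\top\preceq\kappa^2\Theta_\infty\Gamma\preceq\Gamma$. Hence a Gaussian vector as in Lemma \ref{transfer} exists, and $\rho^\top\Gamma^{-1}\rho\leq\kappa^2\Theta_\infty$. Let $\sigma\to0$ and then $\kappa\to1$.

\medskip\noindent
(ii) Let $\kappa\geq1$ satisfy $c:=\kappa\Theta_\infty<1$, and set
\[
\rho=\sqrt\kappa\,r,\qquad\Gamma=(1-c)\,\frac{(m-1)\Sigma_m+sI}{m+s-1}+c\,\Sigma_\infty .
\]
The first term of $\Gamma$ will control all small sets, and the second ensures that the law exists. The matrix $\Gamma$ is a convex combination of elements of $\Kc$, in which $I$ has a weight $\omega>0$. Thus $\Gamma\succ0$ and $|\Gamma_{jl}|\leq(1-\omega)A_{jl}$ for $j\neq l$. Lemma \ref{duality} with $m=\infty$ gives $\rho\rho^\top\preceq c\,\Sigma_\infty\preceq\Gamma$. So there is a Gaussian vector $(Z,Z_0)$ with these covariances and $\Var(Z_0)=1$.

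If $|T|\leq s$, then $t_Tt_T^\top\preceq sI$. Lemma \ref{duality} therefore gives
\[
r_Tr_T^\top\preceq\frac{\Theta_m}{m}\big\{(m-1)\Sigma_m+sI\big\}_{TT}\preceq\frac{m+s-1}{m}\cdot\frac{\Theta_m}{1-c}\,\Gamma_{TT}.
\]
It follows that
\begin{equation}\label{allsets}
\rho_T^\top\Gamma_{TT}^{-1}\rho_T\leq\frac{m+s-1}{m}\cdot\frac{\kappa\Theta_m}{1-\kappa\Theta_\infty}\qquad\text{for all }|T|\leq s.
\end{equation}
Apply Lemma \ref{transfer} with $\kappa>1$, and let $\sigma\to0$ and then $\kappa\to1$. This proves (\ref{upper}). The inequality $\Theta_m\leq V_m$ follows from Theorem \ref{guarantee}.

\medskip\noindent
(iii) Take $\kappa=1$ in the construction above. For each unordered pair $\{j,l\}$, let $(W_{jl},W_{lj})$ be a standard Gaussian pair with correlation $A_{jl}$. Take these pairs independent of each other and of $(Z,Z_0)$. Set $Y=Z_0$ and $X_j=(Z_j,(W_{jl})_{l\neq j})$. The only canonical correlations of $X_j$ and $X_l$ that can be non-zero are $|\Gamma_{jl}|$ and $A_{jl}$, so their maximal correlation is $A_{jl}$. Moreover, $\Eb[Y\mid X_T]=\Eb[Z_0\mid Z_T]$. Hence $r^P=r$, and $\eta_P(T)$ is the left-hand side of (\ref{allsets}). \qed

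\subsection{Proof of Theorem \ref{hardness}}

Fix an integer $q\geq\max(2,3/\eps)$ and let $\delta=q^{-7}$. Take an instance from Lemma \ref{labelcover}, and let $s=|U|$.

\paragraph{Construction.} A \emph{test} is a tuple $e=(v;u_1,\ldots,u_q)$, where $v\in V$ and $u_1,\ldots,u_q$ are distinct neighbors of $v$. (In this proof, the letter $u$ denotes vertices.) There are polynomially many tests. For a uniform test, each $u_i$ is uniform on $U$, so a given vertex of $U$ occurs with probability $q/s$.

Let $\sigma_1,\ldots,\sigma_q$ be the columns of $I-\one\one^\top/q\in\Rb^{q\times q}$. They sum to zero, $\|\sigma_i\|_2^2=1-1/q$, and $\sigma_i^\top\sigma_j=-1/q$ for $i\neq j$. Let $(\mathbf e_b)$ be the standard basis of $\Rb^{\mathcal L_V}$. Consider the space of functions from tests to $\Rb\oplus(\Rb^q\otimes\Rb^{\mathcal L_V})$, with the inner product averaged over a uniform test. Define $y(e)=(1,0)$ and, for $(u,a)\in U\times\mathcal L_U$,
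\[
x_{u,a}(e)=\begin{cases}\sqrt{s/q}\,\big(q^{-1/2},\ \sigma_i\otimes\mathbf e_{\pi_{uv}(a)}\big)&\text{if } u=u_i,\\ 0&\text{if $u$ does not occur in $e$.}\end{cases}
\]
These are unit vectors, and the inner product of $x_{u,a}$ and $y$ is $s^{-1/2}$.

Let $W$ be the standard Gaussian linear process on this space, and let $\xi$ be an independent standard Gaussian variable. The features are $X_{u,a}=W(x_{u,a})$, and the target is $Y=\sqrt s\,\{W(y)+\sqrt{1/\nu-1}\,\xi\}$. The covariance matrix is rational and can be computed in polynomial time. If $\Pi_T$ denotes the orthogonal projection on the span of the vectors indexed by $T$, then
\[
\eta_P(T)=\nu\,\|\Pi_Ty\|^2 .
\]

\paragraph{Value one.} Let $(a,b)$ be a labeling that satisfies every edge, and let $S=\{(u,a(u)):u\in U\}$. In each test, the $q$ labels project to the same label $b(v)$. Two distinct vectors indexed by $S$ are therefore orthogonal at every test, since $1/q-1/q=0$. Their sum over $u\in U$ is $\sqrt s\,y$, since $\sum_i\sigma_i=0$. Thus the features in $S$ are independent and $\eta_P(S)=\eta_P([p])=\nu$.

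\paragraph{Value at most $\delta$.} Let $|T|\leq\tau s$. Define the lists $L_u=\{a:(u,a)\in T\}$ and their average size $\ell(e)=q^{-1}\sum_i|L_{u_i}|$ in a test. Then $\Eb[\ell(e)]=|T|/s\leq\tau$. Call a test a \emph{collision} if the sets $\pi_{u_iv}(L_{u_i})$, $i\leq q$, are not pairwise disjoint.

Let $z=s^{-1/2}\sum_{(u,a)\in T}z_{u,a}x_{u,a}$ be any vector in the span. At a test $e$,
\[
z(e)=\Big(\bar z,\ q^{-1/2}\sum_i\sigma_i\otimes g_i\Big),\qquad g_i=\sum_{a\in L_{u_i}}z_{u_i,a}\,\mathbf e_{\pi_{u_iv}(a)},\qquad\bar z=\frac1q\sum_i\one^\top g_i .
\]
Suppose that $e$ is not a collision. Then the $g_i$ are orthogonal, so the second component of $z(e)$ has squared norm $(1-1/q)\,q^{-1}\sum_i\|g_i\|_2^2$. Together, the $g_i$ have at most $q\ell(e)$ non-zero coordinates, and these sum to $q\bar z$. If $\ell(e)>0$, the Cauchy--Schwarz inequality gives
\[
\|y(e)-z(e)\|_2^2\geq(1-\bar z)^2+\Big(1-\frac1q\Big)\frac{\bar z^2}{\ell(e)}\geq\frac{1-1/q}{1+\ell(e)}.
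\]
The last bound also holds if $\ell(e)=0$, because then $z(e)=0$. We average over the tests, apply Jensen's inequality to $1/(1+\ell)$, and note that $1/(1+\ell)\leq1/q$ when $\ell>q$. This yields
\begin{equation}\label{sound}
\|y-z\|^2\geq\frac1{1+\tau}-\frac2q-\chi,\qquad\chi=\Pb\big(e\text{ is a collision and }\ell(e)\leq q\big).
\end{equation}

It remains to bound $\chi$. Fix any labeling of $U$, and let $f_v(b)$ be the fraction of the neighbors of $v$ whose label projects to $b$. Two distinct random neighbors of $v$ have equal projections with probability at most $\sum_bf_v(b)^2\leq\max_bf_v(b)$. The average of this maximum over $v$ is at most the value of the instance. Hence a uniform test contains two vertices with equal projections with probability at most $q^2\delta$.

Now label each $u$ independently with a uniform element of $L_u$, or arbitrarily if $L_u$ is empty. In a collision with $\ell(e)\leq q$, all the lists have at most $q^2$ elements. Two vertices of such a test then have equal projections with probability at least $q^{-4}$. Therefore $q^{-4}\chi\leq q^2\delta$, that is, $\chi\leq1/q$. Taking $z=\Pi_Ty$ in (\ref{sound}) gives $\|\Pi_Ty\|^2\leq\tau/(1+\tau)+3/q$, which is the No case.

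\paragraph{Consequence.} We always have $\eta_P(T)\leq\nu$. On a Yes instance, a procedure with the stated expectation thus exceeds the threshold of the No case with probability at least $\eps$. Since $\eta_P(T)$ can be computed exactly in polynomial time, repeating the procedure would decide an NP-hard problem with bounded error. \qed

\subsection{Proof of Proposition \ref{models}}

(a) We may assume that the $f_j$ are centered and that $\psi=Y$. By pairwise independence, $\Eb[\psi\mid X_j]=f_j$ for $j\in\Sc$. Let $\beta_j=\|f_j\|$ on $\Sc$ and $\beta_j=0$ elsewhere. Then $\Eb[\psi\mid X]=\sum_j\beta_ju_j$, and the $u_j$, $j\in\Sc$, are orthonormal. Taking the inner product with each $u_k$ gives $G\beta=r^P$. Also $G_{\Sc\Sc}=I=A^P_{\Sc\Sc}$. The matrix $G$ consists of the Gram matrix of the non-zero $u_j$ and an identity block, so the variance condition gives Assumption \ref{eigen}.

In (b) and (c), standardize the features and let $c_j=\Eb[X_j\psi]\in\mathcal G$. Then $r^P_j=\|c_j\|_{\mathcal G}$, and $u_j=X_jc_j/r^P_j$ when $c_j\neq0$. Thus $G$ is the entrywise product of $\Sigma$ and a correlation matrix. By the Schur product theorem, $G\succeq\mu I$.

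(b) We have $\Eb[X_k\mid X_\Sc]=\sum_{j\in\Sc}\Sigma_{kj}X_j$, and $Y$ is independent of $X$ given $X_\Sc$. Hence $c_k=\sum_{j\in\Sc}\Sigma_{kj}c_j$. Let $\beta=r^P$ on $\Sc$ and $\beta=0$ elsewhere. If $c_k\neq0$, taking the inner product with $c_k/r^P_k$ gives $r^P_k=(G\beta)_k$. If $c_k=0$, both sides vanish. Again $G_{\Sc\Sc}=I=A^P_{\Sc\Sc}$.

(c) Here $c_j\in\Rb$. Let $\beta=\Sigma^{-1}c$. The variable $(\Sigma^{-1}X)_j$ is a positive multiple of $X_j-\Eb[X_j\mid X_{-j}]$. So $\beta_j$ is a positive multiple of $\Eb[\Cov(X_j,f(X_\Sc)\mid X_{-j})]$, which is positive on $\Sc$ and zero elsewhere. Since $\Sigma_{\Sc\Sc}\geq0$, we get $c_j>0$ and $u_j=X_j$ on $\Sc$. Therefore $G_{\Sc\Sc}=\Sigma_{\Sc\Sc}=A^P_{\Sc\Sc}$, and $(G\beta)_k=\mathrm{sgn}(c_k)(\Sigma\beta)_k=|c_k|=r^P_k$. \qed

\subsection{Proof of Theorem \ref{recovery}}

Let $G'$ be obtained from $G$ by replacing the block $G_{\Sc\Sc}$ with $A_{\Sc\Sc}$. By Assumption \ref{nosupp} and (\ref{conservative}), the matrix $E=G'-G$ is supported on $\Sc\times\Sc$ and has entries in $[0,2\eps]$. Hence $G'\succeq(\mu-2s\eps)I\succeq(\mu/2)I$, and $G'\in\Kc$. It follows that $h(w)\geq w^\top G'w$ for all $w$. Equality holds at $w=\beta$, because $h(\beta)\leq\beta^\top A\beta=\beta^\top G'\beta$.

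Let $Q=(1-1/m)G'+\one\one^\top/m$, so that $Q\succeq(\mu/4)I$. We obtain
\[
2r^\top\widehat w-\widehat w^\top Q\widehat w\ \geq\ F_m(\widehat w)\ \geq\ F_m(\beta)\ =\ 2r^\top\beta-\beta^\top Q\beta .
\]
With $\Delta=\widehat w-\beta$ and $g=r-Q\beta$, this reads $\Delta^\top Q\Delta\leq2g^\top\Delta$.

Let $b=\|\beta\|_1$. By Lemma \ref{witness}, $\beta^\top G\beta=\beta^\top r^P=\langle\sum_j\beta_ju_j,\psi\rangle\leq(\beta^\top G\beta)^{1/2}$. Since $G_{\Sc\Sc}\geq0$, this gives $\|\beta\|_2^2\leq\beta^\top G\beta\leq1$ and $b\leq\sqrt s$. Next, $G\beta=r^P$ implies $0\leq r^P\leq b\one$ and
\[
g=(r-r^P)-\Big(1-\frac1m\Big)E\beta-\frac1m\,(b\one-r^P).
\]
All three terms are non-positive, and
\[
|g_k|\leq2\eps+2\eps b+b/m\leq\sqrt s\,(4\eps+1/m)\qquad\text{for all } k.
\]
For $k\notin\Sc$, we have $\Delta_k\geq0$ and so $g_k\Delta_k\leq0$. Therefore
\[
\frac\mu4\|\Delta\|_2^2\leq2\|g_\Sc\|_2\|\Delta\|_2\leq2s\,(4\eps+1/m)\|\Delta\|_2,
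\]
which is the stated bound. The other two claims follow by taking $m=\infty$, with $\eps=0$ for the exact table. \qed

\subsection{Proof of Theorem \ref{failure}}

For distinct $j,l\leq s$, the correlations in (\ref{design}) are
\begin{gather*}
\Cov(X_j,Y)=\frac1{\sqrt{2s}},\qquad\Cov(X_{s+j},Y)=\frac{K+1/2}{\sqrt{2s}},\qquad\Cov(X_j,X_{s+j})=\frac12+\frac Ks,\\
\Cov(X_l,X_{s+j})=\frac Ks,\qquad\Cov(X_{s+j},X_{s+l})=\frac1{\sqrt s}+\frac{K^2+K}s .
\end{gather*}
Write $D_{kl}=\D(X_k,X_l)$. Let $d_0$ and $d_1$ be the common values of $\D(X_k,Y)$ for the active and the inactive features, respectively. Let $\delta$ be the common value of $D_{s+j,s+l}$. For large $s$, (\ref{regular}) gives
\begin{equation}\label{orders}
0<d_0\leq\frac{d_1}{\gamma^2K^2},\qquad D_{j,s+j}\geq\frac\gamma4,\qquad D_{l,s+j}\leq\frac1s,\qquad0<\delta\leq\frac2{\gamma s}\leq\frac12 .
\end{equation}

For the three penalties, the derivative $\pp'$ in the second argument satisfies $0\leq\pp'(x)\leq\lambda$ and $x+\pp'(x)\geq\lambda$ for all $x\geq0$. A local minimizer $\theta$ satisfies
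\begin{equation}\label{kkt}
(D\theta)_k+\pp'(\theta_k)\geq\D(X_k,Y),\qquad\text{with equality if }\theta_k>0.
\end{equation}
Since $D\geq0$ has unit diagonal, $\theta_l\leq d_0$ for every $l\leq s$.

Suppose that $\theta_j>0$ for some $j\leq s$. Equality in (\ref{kkt}) gives $\lambda\leq\theta_j+\pp'(\theta_j)\leq d_0$ and $\theta_{s+j}\leq4d_0/\gamma$. Let $B=\sum_l\theta_{s+l}$. Applying (\ref{kkt}) to the feature $s+j$, we get
\[
d_1-d_0\leq(D\theta)_{s+j}\leq\theta_{s+j}+\theta_j+\frac1s\sum_{l\leq s}\theta_l+\delta B\leq\Big(\frac4\gamma+2\Big)d_0+\delta B .
\]
By (\ref{orders}) and $K=6/\gamma^2$, it follows that
\[
\delta B\geq d_1-7d_0/\gamma\geq(1-7\gamma/36)\,d_1>(1-\gamma/5)\,d_1 .
\]
Now let $k>s$ be an inactive feature of largest weight, so that $\theta_k\geq B/s>0$. Equality in (\ref{kkt}) and (\ref{orders}) give
\[
d_1\geq(1-\delta)\theta_k+\delta B\geq(1+\gamma/4)\,\delta B>(1+\gamma/4)(1-\gamma/5)\,d_1\geq d_1 .
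\]
This contradiction proves that $\theta_1=\cdots=\theta_s=0$.

By exchangeability, the best linear predictor of $Y$ from all the inactive features is a multiple of their average. This average has variance at least $s^{-1/2}$, because of the term in $\zeta$. Its squared correlation with $Y$ is thus at most $(K+1/2)^2/(2\sqrt s)\leq K^2/\sqrt s$. The variables are jointly Gaussian, so this also bounds the squared maximal correlation between $Y$ and $X_T$. Applying it to each coordinate of $\psi$ gives $\eta_P(T)\leq K^2/\sqrt s$. \qed

\subsection{Proof of Proposition \ref{deterministic}}

By \citet{lps1988}, there is a connected $d$-regular graph with $d\geq4m^2$ and girth larger than $m$, whose adjacency matrix $H$ has all its eigenvalues other than $d$ in $[-2\sqrt d,2\sqrt d]$. Let $p$ be its number of vertices. Set $A_{jl}=0$ on the edges and $A_{jl}=1$ elsewhere, and let $r_j^2=a:=1/(2p)$. Then $\Theta_\infty\leq\|r\|_2^2=1/2$.

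We have $H\succeq(d/p)\one\one^\top-2\sqrt d\,I$. For every $\Sigma\in\Kc$, this gives
\[
0=\tr(H\Sigma)\geq\frac dp\,\one^\top\Sigma\one-2p\sqrt d .
\]
Hence $h(\one)\leq2p^2/\sqrt d\leq p^2/m$. Maximizing $F_m$ over the multiples of $\one$ yields $\Theta_m\geq ma/2$.

Let $|T|\leq m$. The subgraph induced by $T$ is a forest, so it has a proper coloring with two colors. Assign a standard Gaussian variable to each color class, shared by the features of that class, and one to each feature outside $T$. Take all these variables independent. There are at most $p$ of them. Let $Y$ be $\sqrt a$ times their sum, plus independent Gaussian noise chosen so that $\Var(Y)=1$. Adjacent features are independent, and every feature has relevance $\sqrt a$. This law is therefore compatible with the table, and $\eta_P(T)\leq2a\leq4\Theta_m/m$. \qed

\end{document}
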